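\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newenvironment{pf}{\par\noindent\underline{Proof:}\ }{\ q.e.d.\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{1}}
\newcommand{\bxL}{\mathbf{x}_{\mathsf L}}
\newcommand{\bxR}{\mathbf{x}_{\mathsf R}}
\newcommand{\tp}{^{\mathsf T}}

\title{Quasi-NP-hardness of approximating the barrier weight that
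convexifies a quadratic function under one equality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuenhofen showed that a non-convex quadratic function with logarithmic
barriers can be minimized efficiently in a cube, provided that half the
weight of the box barrier already makes the sum convex. On a box, the least
such weight is found by an eigenvalue computation. We ask how much of this
survives when linear equality constraints are added.

Assume that $\mathsf{NP}\not\subseteq\mathsf{DTIME}(N^{\cO(\log N)})$. We
prove that no polynomial-time algorithm approximates the least weight within
$n^{1-\varepsilon}$, for any fixed $\varepsilon>0$, where $n$ is the number
of variables. One equality constraint and one negative eigenvalue suffice.

For every fixed number of negative eigenvalues we give a polynomial-time
algorithm with ratio $4n$. In that case the exponent is therefore optimal.
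For arbitrary matrices we obtain the ratio $5n^2$.
\end{abstract}

\section{Introduction}
\subsection{Problem statement}

For a symmetric matrix $\bQ\in\R^{n\times n}$ and vectors
$\mathbf c,\bxL,\bxR\in\R^n$, let
\begin{align*}
q(\bx)&:=\tfrac12\bx\tp\bQ\bx+\mathbf c\tp\bx\,,&
\Gamma(\bx)&:=-\be\tp\big(\log(\bx-\bxL)+\log(\bxR-\bx)\big)\,.
\end{align*}
Neuenhofen \cite{Neu} minimizes the sum of $q+\tau_F\Gamma$ and a barrier
for the trust-region $\|\bx\|_\infty<\Delta$. His method takes a weakly
polynomial number of Newton steps, under the condition that
$q+\frac{\tau_F}{2}\Gamma$ is convex over the domain. He sets equality
constraints aside. We include them, so that the domain is
\[
\Omega:=\{\,\bx\in\R^n \mid \bxL<\bx<\bxR\,,\ \|\bx\|_\infty<\Delta\,,\
\bA\bx=\mathbf b\,\}\,.
\]
All data are rational and $\Omega$ is non-empty. We study the
\emph{convexity threshold}
\[
\tau^\star:=\min\big\{\,\tau\ge0 \;\big|\; q+\tfrac{\tau}{2}\Gamma
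\text{ is convex over }\Omega\,\big\}\,.
\]
The condition of \cite{Neu} says exactly that $\tau_F\ge\tau^\star$. An
algorithm has \emph{ratio} $\rho$ if it always returns a number $\hat\tau$
with $\tau^\star\le\hat\tau\le\rho\cdot\tau^\star$.

Our lower bound uses the following standard hypothesis, in which $N$ denotes
the input length:
\begin{equation}
\mathsf{NP}\not\subseteq\mathsf{DTIME}\big(N^{\cO(\log N)}\big)\,.
\tag{H}\label{eqn:H}
\end{equation}

\begin{thm}\label{thm:lower}
Assume \eqref{eqn:H} and fix $\varepsilon\in(0,1)$. No polynomial-time
algorithm has ratio $n^{1-\varepsilon}$. This remains true for instances with
the following two properties:
\begin{enumerate}
\item $\bxL=\mathbf 0$, $\bxR=2\cdot\be$, $\Delta=2$, and the only equality
constraint is $\be\tp\bx=1$.
\item $\bQ$ has exactly one negative eigenvalue, and its entries are integers
of modulus at most $n^2$.
\end{enumerate}
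\end{thm}

\begin{thm}\label{thm:upper}
For arbitrary equality constraints, the ratio $5n^2$ is achievable in
polynomial time. If $\bQ$ has at most $r$ negative eigenvalues, with $r$
fixed, then so is the ratio $4n$.
\end{thm}

\subsection{Interpretation of the problem}

Write $\|\bh\|_{\bx}^2:=\bh\tp\nabla^2\Gamma(\bx)\bh$. The second-order
criterion for convexity gives
\begin{equation}
\tau^\star=2\cdot\sup\big\{\,-\bh\tp\bQ\bh \;\big|\; \bx\in\Omega\,,\
\bA\bh=\mathbf 0\,,\ \|\bh\|_{\bx}\le1\,\big\}\,.\label{eqn:tau}
\end{equation}

Without equality constraints, $\Omega$ is a box. The entries of the diagonal
matrix $\nabla^2\Gamma$ can then be minimized independently of each other.
If $\mathbf D$ collects their infima, the convexity condition reads
$\bQ+\frac{\tau_F}{2}\mathbf D\succeq0$. One factorization decides it.

An equality constraint makes the coordinates compete for slack. For the
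domain in Theorem~\ref{thm:lower}, which is the open simplex, we have
\begin{equation}
\|\bh\|_{2/3}^2\;\le\;\inf_{\bx\in\Omega}\|\bh\|_{\bx}^2\;\le\;
2\,\|\bh\|_{2/3}^2\,,\label{eqn:holder}
\end{equation}
where $\|\bh\|_\gamma:=(\sum_i|h_i|^\gamma)^{1/\gamma}$. Indeed,
$\|\bh\|_{\bx}^2$ lies between $\sum_i h_i^2/x_i^2$ and twice this sum,
because $2-x_i\ge x_i$. By H\"older's inequality the sum is at least
$\|\bh\|_{2/3}^2$. This value is approached as $x_i$ becomes proportional to
$|h_i|^{2/3}$. The threshold is thus large when $\bQ$ has a nearly sparse
direction of negative curvature.

\subsection{Motivation of the problem}

In \cite{Neu}, the minimizer serves as the step of an interior-point method
for nonlinear programming. The attraction is that $\bQ$ may be the true,
indefinite Hessian. The outer method must then decide whether the current
barrier weight is large enough, or whether $\bQ$, $\Delta$ or $\tau_F$ has to
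be changed.

Under \eqref{eqn:H}, Theorem~\ref{thm:lower} limits every extension of this
scheme to equality constraints. A polynomial-time test that never wrongly
certifies convexity must sometimes reject a weight that is
$n^{1-\varepsilon}$ times larger than necessary. The obstacle lies in
recognizing the condition. When it holds, the step is still the solution of a
convex problem.

\paragraph{For convexity,} NP-hardness of recognition is known for quartic
polynomials \cite{AOPT} and for cubic polynomials over a box \cite{AH}.
Lim \cite{Lim} proved it for self-concordance, and excluded a fully
polynomial approximation scheme for the best self-concordance constant. Chen
and Xia \cite{CX} showed that exact minimization over the simplex is NP-hard
with one negative eigenvalue. These results do not give a growing
inapproximability factor for $\tau^\star$.

\paragraph{For sparse vectors,} the closest result is that of Ge, Jiang and
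Ye \cite{GJY}: minimizing $\|\cdot\|_\gamma$ over an affine space is strongly
NP-hard for $0<\gamma<1$. Under hypotheses similar to \eqref{eqn:H}, the
sparsest solution of a linear system cannot be approximated within
$2^{\log^{1-\varepsilon}n}$ \cite{ABSS,AK}, even if a residual is allowed
\cite{FKT}. See \cite{BGLR} for homogeneous systems. A gap for exact supports
would not be enough here, however large it is, because tiny entries hardly
affect $\|\cdot\|_{2/3}$. We know of no earlier polynomial factor for this
quasi-norm. Corollary~\ref{cor:lp} gives the optimal exponent under
\eqref{eqn:H}.

\paragraph{Our approach} encodes a $3$-coloring of a graph by a family of
hash values. We use the lossless expanders of Kalev and Ta-Shma \cite{KT},
which build on \cite{GUV}. These hash functions are linear, and few of them
suffice to separate most points of a much larger set. They therefore almost
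preserve the $\ell_1$-norm of sparse vectors, a connection due to Berinde et
al.\ \cite{BGIKS}.

The central step is Lemma~\ref{lem:glue}. It glues sparse signed combinations
of partial colorings, without increasing their sparsity bound and with only a
constant-factor increase of the error. Its pattern is borrowed from plane
tests for codes \cite{RS,BS}. Applying it $\cO(\log K)$ times recovers a
coloring of all $K$ vertices.

\section{Preliminaries}

This section contains the combinatorial tools. We prove all of them,
including the two that come from the literature.

\subsection{Notation and definitions}

Fix a graph with vertex set $[K]=\{1,\dots,K\}$. For $W\subset[K]$ let
$\cX_W:=\{0,1,2\}^W$. A coloring $a\in\cX_W$ is \emph{proper} if no edge
inside $W$ has equal colors at both ends.

Fix a prime $p$, positive integers $\sigma,\beta,\ell$, and a number $\eta$
such that
\begin{equation}
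(\sigma+K)\,\beta\sigma\le\eta p\,,\qquad \eta\le1/8\,,\qquad
2\ell p<\beta^\sigma\,.\label{eqn:par}
\end{equation}
Let $G$ be the additive group of polynomials in $\F_p[t]$ of degree less than
$\sigma$. We call the elements of $G$ \emph{tags} and those of $\F_p$
\emph{seeds}. Random seeds are always uniform and independent.

\begin{defn}[Vectors]
A vector over $W$ is a real function on $G\times\cX_W$. Its norm $\|\cdot\|$
is the $\ell_1$-norm. It is $\ell$-sparse if its support has at most $\ell$
points, and proper if all colorings in its support are proper. A vector over
$\emptyset$ is a function on $G$.
\end{defn}

\begin{defn}[Hashing]
For $I\subset[K]$, $a\in\cX_I$ and a seed $y$, put
\[
g_y(a):=\Big(\sum_{i\in I}a_i\,t^{\sigma+i-1}\Big)\bmod (t-y)^\sigma\ \in G\,.
\]
For $I\subset W$ define $T_I^y:G\times\cX_W\to G\times\cX_{W\setminus I}$ by
\[
T_I^y(z,a):=\big(z+g_y(a|_I)\,,\ a|_{W\setminus I}\big)\,.
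\]
This map acts on a vector by summing its entries over each fiber.
\end{defn}

Thus $T_I^y$ removes the colors on $I$ and adds their hash to the tag. It
increases neither the norm nor the size of the support. For disjoint sets the
maps commute, and $T_I^yT_J^y=T_{I\cup J}^y$.

\subsection{Tools for hashing sparse vectors}

The following lemma and its proof are those of \cite{KT}, adapted to our
notation.

\begin{lem}\label{lem:KT}
Let $I\subset W$, and let $S\subset G\times\cX_W$ satisfy $|S|\le2\ell$. Then
\[
\E_y\,|T_I^y(S)|\ge(1-\eta)\,|S|\,.
\]
\end{lem}
\begin{pf}
Points with different colors on $W\setminus I$ never collide, so we may take
$W=I$. Identify $(z,a)$ with the polynomial
$f=z+\sum_i a_it^{\sigma+i-1}$, whose degree is less than $\sigma+K<p$. Its
image is $f\bmod(t-y)^\sigma$. This carries the same information as the jet
$(f(y),f'(y),\dots,f^{(\sigma-1)}(y))$.

For non-empty $S$, we find an $f\in S$ such that, for at least $(1-\eta)p$
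seeds, no other member of $S$ has the same jet. Removing $f$ and using
induction then proves the lemma.

The members of $S$ have at most $2\ell p<\beta^\sigma$ jets altogether. Hence
some non-zero polynomial $R(w_0,\dots,w_{\sigma-1})$, of degree less than
$\beta$ in each variable, vanishes on all of them. Take such an $R$ of least
total degree. Write $R[g]:=R(g,g',\dots,g^{(\sigma-1)})\in\F_p[t]$. For
$g\in S$ this polynomial has degree less than $\eta p$ and vanishes on
$\F_p$. Thus $R[g]=0$.

Let $w_j$ be the last variable that occurs in $R$, and let
$R_i:=\partial R/\partial w_i$. As $\beta<p$, we have $R_j\ne0$. By the
minimality of $R$ there is an $f\in S$ with $R_j[f]\ne0$. This polynomial has
fewer than $\eta p$ roots.

Let $y$ not be a root, and suppose that $g\in S\setminus\{f\}$ has the same
jet as $f$ at $y$. Then $g-f$ vanishes at $y$ to an order $e$ with
$\sigma\le e<p$. Its $i$th derivative vanishes to order exactly $e-i$ for
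$i\le j$. Taylor expansion gives
\[
0=R[g]-R[f]=\sum_{i\le j}R_i[f]\cdot(g-f)^{(i)}+\dots\,,
\]
where the omitted terms are at least quadratic in these derivatives. The term
$i=j$ has order exactly $e-j\ge1$ at $y$. All other terms have higher order,
which is a contradiction.
\end{pf}

To \emph{trim} a vector $F$ for a map $T$ means to keep one entry of largest
modulus in each fiber of $T$ and to set the others to zero. The next
statement is a form of the norm preservation in \cite{BGIKS}.

\begin{cor}\label{cor:rip}
Let $F$ be a fixed $2\ell$-sparse vector. Let $T=T_I^y$, or
$T=T_I^yT_J^{y'}$ with $I,J$ disjoint, where the seeds are random. Let
$\tilde F$ be $F$ trimmed for $T$. Then
\[
\E\|F-\tilde F\|\le2\eta\,\|F\|\,,\qquad \|F\|\le2\,\E\|TF\|\,.
\]
\end{cor}
\begin{pf}
Let $S_s$ be the set where $|F|>s$. Then
\[
\|F\|=\int_0^\infty|S_s|\,ds\,,\qquad
\|\tilde F\|=\int_0^\infty|T(S_s)|\,ds\,.
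\]
Lemma~\ref{lem:KT}, used once or twice, gives
$\E|T(S_s)|\ge(1-2\eta)|S_s|$. The first claim follows because
$\|F-\tilde F\|=\|F\|-\|\tilde F\|$. Further,
$\|TF\|\ge\|\tilde F\|-\|F-\tilde F\|$, and the expectation of the right side
is at least $(1-4\eta)\|F\|\ge\|F\|/2$.
\end{pf}

\subsection{Tools for gluing sparse vectors}

Let $W$ be the disjoint union of $I_1,\dots,I_4$, and let
$\omega\in\F_p^4$. For $J\subset\{1,2,3,4\}$ we abbreviate
$T_J:=\prod_{i\in J}T_{I_i}^{\omega_i}$, and we write $\bar J$ for the
complement of $J$. We omit braces in subscripts, as in $T_{12}$.

\begin{lem}\label{lem:section}
Fix $\omega$ and a non-empty $J$. Let $F,F'$ be vectors over a set that
contains all $I_i$ with $i\in J$. If $T_J$ is injective on the support of $F$
and on the support of $F'$, then
\[
\|F-F'\|\le\sum_{i\in J}\|T_{J\setminus i}(F-F')\|\,.
\]
\end{lem}
\begin{pf}
Both sides split into sums over the fibers of $T_J$. In one fiber, $F-F'$ has
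at most two non-zero entries. If it has at most one, each term on the right
equals the left side. If it has two, their colors differ on some $I_i$ with
$i\in J$, since these colors determine a point of the fiber. The map
$T_{J\setminus i}$ keeps the two entries apart, so this term equals the left
side.
\end{pf}

We now show that consistent vectors over pairs of the four sets come from one
vector over all of them.

\begin{lem}[Gluing]\label{lem:glue}
There is an absolute constant $c_0\ge1$ with the following property. Let
$\delta\ge\eta$. For every $\omega\in\F_p^4$ let the following $\ell$-sparse
vectors of norm at most $1$ be given:
\begin{itemize}
\item a vector $B_\omega$ over $\emptyset$;
\item for each pair $P=\{i,j\}$, a proper vector $F_P$ over $I_i\cup I_j$
that depends only on the two seeds with index in $\bar P$.
\end{itemize}
Suppose that $\|T_PF_P-B_\omega\|\le\delta$ for all $P$ and $\omega$.

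Then there is a single proper $\ell$-sparse vector $H$ over $W$, with
$\|H\|\le1$, such that for all $P$ and all $\omega$
\[
\|T_{\bar P}H-F_P\|\le c_0\delta\,,\qquad
\|T_{1234}H-B_\omega\|\le c_0\delta\,.
\]
\end{lem}
\begin{pf}
We write $X\approx Y$ if $\E\|X-Y\|=\cO(\delta)$ for random seeds, with an
absolute implied constant.

\emph{Step 1: overlapping pairs agree.} Let $i,j,j'$ be distinct. The vector
$T_jF_{ij}-T_{j'}F_{ij'}$ is $2\ell$-sparse and does not depend on
$\omega_i$. Its image under $T_i$ has norm at most $2\delta$ for every
$\omega_i$. Corollary~\ref{cor:rip} gives
\begin{equation}
\|T_jF_{ij}-T_{j'}F_{ij'}\|\le4\delta\,.\label{eqn:overlap}
\end{equation}

\emph{Step 2: one candidate for each $\omega$.} Let $\tilde F_P$ be $F_P$
trimmed for $T_P$. As $F_P$ does not depend on the seeds of $T_P$,
Corollary~\ref{cor:rip} gives $\tilde F_P\approx F_P$.

For each tag $z$ define a coloring $a(z)\in\cX_W$ as follows. On
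$I_1\cup I_2$, take the colors of the point in the support of
$\tilde F_{12}$ that $T_{12}$ maps to $z$. On $I_3\cup I_4$, do the same with
$\tilde F_{34}$. Where no such point exists, take arbitrary colors. Exactly
one point of $G\times\cX_W$ has coloring $a(z)$ and is mapped to $z$ by
$T_{1234}$. Let $H_\omega$ have the entry $B_\omega(z)$ at this point, for
each $z$, and let it vanish elsewhere.

Then $T_{1234}H_\omega=B_\omega$, and $T_{1234}$ is injective on the support
of $H_\omega$. In particular, $H_\omega$ is $\ell$-sparse with norm at most
$1$. We claim that
\begin{equation}
T_{\bar P}H_\omega\approx F_P\qquad\text{for all six pairs }P\,.
\label{eqn:faces}
\end{equation}
For $P=\{1,2\}$ and $P=\{3,4\}$ the construction gives
\[
\|T_{\bar P}H_\omega-\tilde F_P\|=\|B_\omega-T_P\tilde F_P\|
\le\delta+\|F_P-\tilde F_P\|\,,
\]
which proves the claim for these two pairs. Let $P=\{i,j\}$ be another pair,
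and let $P'=\{i,i'\}$ be the one of those two that contains $i$. By
\eqref{eqn:overlap},
\[
T_jT_{\bar P}H_\omega=T_{i'}T_{\bar P'}H_\omega\approx T_{i'}F_{P'}
\approx T_jF_P\approx T_j\tilde F_P\,.
\]
The same holds with $i$ and $j$ exchanged. Lemma~\ref{lem:section} with $J=P$
yields $T_{\bar P}H_\omega\approx\tilde F_P$, and \eqref{eqn:faces} follows.

\emph{Step 3: the candidates agree.} Let $\omega'$ arise from $\omega$ by
drawing the $j$th seed anew, and let $J$ consist of the other three indices.
The map $T_J$ is the same for $\omega$ and $\omega'$, and it is injective on
the support of each candidate. For $i\in J$, the vector $F_{ij}$ is also the
same for both. So \eqref{eqn:faces} gives
\[
T_{J\setminus i}H_\omega\approx F_{ij}\approx T_{J\setminus i}H_{\omega'}\,.
\]
Lemma~\ref{lem:section} shows $H_\omega\approx H_{\omega'}$. Redrawing the
four seeds in turn, we obtain this also for independent $\omega$ and
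$\omega'$.

An improper coloring of $W$ is improper on some pair of the four sets. Since
$F_P$ is proper and $T_{\bar P}$ merges no entries of $H_\omega$, the
improper part of $H_\omega$ has norm at most
$\sum_P\|T_{\bar P}H_\omega-F_P\|$. Its expectation is $\cO(\delta)$.

We can therefore fix an $\omega'$ for which both
$\E_\omega\|H_\omega-H_{\omega'}\|$ and the norm of the improper part of
$H_{\omega'}$ are $\cO(\delta)$. Let $H$ be $H_{\omega'}$ with that part
deleted. Then the function
\[
D(\omega):=\|T_{1234}H-B_\omega\|\le\|H-H_\omega\|
\]
satisfies $\E D=\cO(\delta)$.

\emph{Step 4: from random seeds to all seeds.} Let $\E_P$ average over the
two seeds with index in $P$. The vector $T_{\bar P}H-F_P$ is $2\ell$-sparse
and does not depend on them. Corollary~\ref{cor:rip} gives, for every
$\omega$,
\begin{equation}
D(\omega)-\delta\;\le\;\|T_{\bar P}H-F_P\|\;\le\;2\,\E_PD+2\delta\,.
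\label{eqn:all}
\end{equation}
Using this for $P=\{1,2\}$ and then for $P=\{3,4\}$, we find
$D(\omega)\le4\,\E D+9\delta=\cO(\delta)$ for every $\omega$. Inserting this
bound into the right side of \eqref{eqn:all} gives the remaining estimate.
\end{pf}

\section{The reduction and the matching method}

We reduce from $3$-colorability, which is NP-complete \cite{GJS}. Phase~1
turns the graph into a linear system. Phase~2 passes from sparsity to
quasi-norms. Phase~3 builds the quadratic function. The last subsection gives
the approximation algorithm.

Throughout the reduction, $\kappa\ge11$ is a fixed integer that will depend
only on the desired exponent. By adding isolated vertices we assume $K=2^k$
with $k\ge2$.

\subsection{Phase 1}

Fix an integer $c$ with $2^c\ge4c_0$, and put
\[
\eta:=K^{-c}\,,\qquad \sigma:=3\kappa k\,,\qquad
w:=(\sigma+K)\,\sigma/\eta\,.
\]
Choose a prime $p$ between $(2w)^{2\kappa}$ and $2\cdot(2w)^{2\kappa}$, and
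set
\[
\beta:=\lfloor p/w\rfloor\,,\qquad \nu:=p^{3k}\,,\qquad
\ell:=\nu^{\kappa-1}\,.
\]
Then $p=K^{\cO(1)}$, $\nu=K^{\cO(\log K)}$ and $|G|=\nu^\kappa$. The first two
conditions in \eqref{eqn:par} hold by construction. For the third, we have
$\beta\ge p/(2w)\ge p^{1-1/(2\kappa)}$, and hence
$\beta^\sigma\ge\ell\sqrt\nu>2\ell p$. We also note that
\begin{equation}
k\,c_0^k\,\eta<1\,,\qquad 1/\eta\le\nu\,,\qquad \nu>128\,.\label{eqn:small}
\end{equation}

\paragraph{The tree.} A node of height $j$ is a triple $(I,J,\lambda)$. Here
$I,J\subset[K]$ are disjoint sets of size $2^j$, and $\lambda$ assigns a seed
to every other vertex. We write $\lambda[y,y']$ for the extension of
$\lambda$ by $y$ on $I$ and $y'$ on $J$.

The root has height $k-1$ and consists of the two halves of $[K]$. At a node
of positive height, we halve $I$ into $I_1,I_2$ and $J$ into $I_3,I_4$. A
child retains two of these four sets, and extends $\lambda$ by one constant
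seed on each of the other two. We include all $6p^2$ children. The nodes of
height $0$ are the leaves. Every assignment $\lambda[y,y']$ that occurs at an
inner node also occurs at one of its children, and hence at a leaf.

\paragraph{The system.} The unknowns come in blocks of two kinds:
\begin{itemize}
\item for each leaf $v=(I,J,\lambda)$, a proper vector $H_v$ over $I\cup J$,
where entries at improper colorings are omitted;
\item for each assignment $\xi:[K]\to\F_p$ that occurs at a leaf, a vector
$B_\xi$ over $\emptyset$.
\end{itemize}
For each leaf $v=(I,J,\lambda)$ and all seeds $y,y'$ we impose
\begin{equation}
T_I^yT_J^{y'}H_v-B_{\lambda[y,y']}=0\,.\label{eqn:system}
\end{equation}
We write the whole system as $\bC\bu=\mathbf 0$.

There are $(6p^2)^{k-1}$ leaves. So there are at most $\nu$ blocks and at
most $\nu$ vector equations \eqref{eqn:system}. The matrix $\bC$ has entries
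in $\{0,\pm1\}$, at most $\nu^{\kappa+1}$ rows, and between $\nu^\kappa$ and
$9\nu^{\kappa+1}$ columns. Each column has at most $\nu$ non-zero entries.
The matrix can be written down in time $K^{\cO(\log K)}$.

\begin{thm}\label{thm:system}
If the graph is $3$-colorable, then $\bC\bu=\mathbf 0$ has a non-zero
solution with entries in $\{0,1\}$ and at most $\nu$ ones. Otherwise, every
$\ell$-sparse $\bu$ satisfies
\[
\|\bu\|_1\le\nu^2\,\|\bC\bu\|_1\,.
\]
\end{thm}
\begin{pf}
Let $a$ be a proper coloring of $[K]$. Take for $B_\xi$ the indicator of the
tag $\sum_i g_{\xi(i)}(a|_{\{i\}})$. For a leaf $v=(I,J,\lambda)$, take for
$H_v$ the indicator of the point
\[
\Big(\sum_{i\notin I\cup J}g_{\lambda(i)}(a|_{\{i\}})\,,\ a|_{I\cup J}\Big)\,.
\]
These vectors satisfy \eqref{eqn:system}, with a single one in each block.

Now suppose that no proper coloring exists. Let $\bu\ne\mathbf 0$ be
$\ell$-sparse, scaled so that its largest block has norm $1$. Then
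$\|\bu\|_1\le\nu$. By \eqref{eqn:small} it suffices to show
$\|\bC\bu\|_1>\eta$. Assume the contrary.

By induction on the height $j$, we construct for every node $v=(I,J,\lambda)$
a proper $\ell$-sparse vector $H_v$ over $I\cup J$, of norm at most $1$, with
\begin{equation}
\|T_I^yT_J^{y'}H_v-B_{\lambda[y,y']}\|\le c_0^j\,\eta\qquad
\text{for all }y,y'\,.\label{eqn:ind}
\end{equation}
At the leaves, the blocks of $\bu$ have these properties.

At height $j\ge1$ we apply Lemma~\ref{lem:glue} with
$\delta=c_0^{j-1}\eta$. The $F_P$ are the vectors of the children. The vector
$B_\omega$ is the block of the assignment that extends $\lambda$ by
$\omega_i$ on $I_i$. The hypothesis of the lemma is \eqref{eqn:ind} for the
children. Its second conclusion at $\omega=(y,y,y',y')$ is \eqref{eqn:ind}
for $v$. Its first conclusion shows that every child $v'$ satisfies
\[
\|H_{v'}\|\le\|H_v\|+c_0^j\,\eta\,.
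\]

The vector at the root is proper over $[K]$, so it is zero. Descending the
tree, we find that every leaf vector has norm at most $(k-1)c_0^k\eta$. By
\eqref{eqn:ind} at the leaves, every $B_\xi$ has norm at most $kc_0^k\eta$.
So all blocks have norm less than $1$, by \eqref{eqn:small}. This contradicts
the scaling.
\end{pf}

\subsection{Phase 2}

Theorem~\ref{thm:system} tolerates residuals. This lets us drop the sparsity
assumption.

\begin{lem}\label{lem:quasi}
Suppose that the graph is not $3$-colorable. For $0<\gamma<1$ and every
$\bu$,
\[
\|\bu\|_1\le\nu^2\,\|\bC\bu\|_1+2\nu^3\,\ell^{1-1/\gamma}\,\|\bu\|_\gamma\,.
\]
\end{lem}
\begin{pf}
Write $\bu=\bu'+\bu''$, where $\bu'$ contains the $\ell$ entries of largest
modulus. Each column of $\bC$ has $\ell_1$-norm at most $\nu$. Hence
Theorem~\ref{thm:system} gives
\[
\|\bu'\|_1\le\nu^2\|\bC\bu'\|_1\le\nu^2\|\bC\bu\|_1+\nu^3\|\bu''\|_1\,.
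\]
Moreover $\|\bu''\|_\infty\le\ell^{-1/\gamma}\|\bu\|_\gamma$, so that
\[
\|\bu''\|_1\le\|\bu''\|_\infty^{1-\gamma}\,\|\bu\|_\gamma^\gamma
\le\ell^{1-1/\gamma}\,\|\bu\|_\gamma\,.
\]
Adding the two estimates proves the lemma.
\end{pf}

The following consequence may be of independent interest.

\begin{cor}\label{cor:lp}
Assume \eqref{eqn:H}, and fix $0<\gamma<1$ and $0<\varepsilon<1/\gamma-1$. No
polynomial-time algorithm approximates the minimum of $\|\cdot\|_\gamma$ over
a rational affine subspace of $\R^n$ within $n^{1/\gamma-1-\varepsilon}$.
\end{cor}
\begin{pf}
Use the subspace $\bC\bu=\mathbf 0$, $\be\tp\bu=1$. It is non-empty, because
the uniform probability vectors on the blocks solve \eqref{eqn:system}. For a
$3$-colorable graph, scaling the solution from Theorem~\ref{thm:system} shows
that the minimum is at most $\nu^{1/\gamma-1}$. Otherwise it is at least
$\ell^{1/\gamma-1}/(2\nu^3)$ by Lemma~\ref{lem:quasi}. The quotient exceeds
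$\nu^{(\kappa-2)(1/\gamma-1)-4}$, while $n\le\nu^{\kappa+2}$. For large
$\kappa$, such an algorithm would thus decide $3$-colorability in time
$K^{\cO(\log K)}$.
\end{pf}

The exponent is optimal. A point of least $\ell_1$-norm achieves the factor
$n^{1/\gamma-1}$, because
$\|\bu\|_1\le\|\bu\|_\gamma\le n^{1/\gamma-1}\|\bu\|_1$.

\subsection{Phase 3}

Let $n-1$ be the number of columns of $\bC$, so that
$\nu^\kappa\le n\le\nu^{\kappa+2}$. We take the domain of
Theorem~\ref{thm:lower}, together with $\mathbf c:=\mathbf 0$ and
\[
\bQ:=\begin{pmatrix}-1&\mathbf 0\\ \mathbf 0&2\nu^{\kappa+5}\,\bC\tp\bC
\end{pmatrix}.
\]
This matrix has exactly one negative eigenvalue. Its entries are integers of
modulus at most $2\nu^{\kappa+6}\le n^2$. The admissible directions in
\eqref{eqn:tau} are $\bh=(-\be\tp\bu,\bu)$, and for these
\begin{equation}
-\bh\tp\bQ\bh=(\be\tp\bu)^2-2\nu^{\kappa+5}\,\|\bC\bu\|_2^2\,.
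\label{eqn:form}
\end{equation}

\begin{lem}\label{lem:gap}
If the graph is $3$-colorable, then $\tau^\star\ge1/(8\nu)$. Otherwise
$\tau^\star\le16\,\nu^{7-\kappa}$.
\end{lem}
\begin{pf}
In the first case take $\bu$ from Theorem~\ref{thm:system}, with $s\le\nu$
ones. Then \eqref{eqn:form} equals $s^2$, and
$\|\bh\|_{2/3}^2=(s^{2/3}+s)^3\le8s^3$. From \eqref{eqn:tau} and
\eqref{eqn:holder} we obtain
\[
\tau^\star\ge\frac{2s^2}{16s^3}\ge\frac1{8\nu}\,.
\]

In the second case we square Lemma~\ref{lem:quasi} with $\gamma=2/3$. Using
$\|\bC\bu\|_1^2\le\nu^{\kappa+1}\|\bC\bu\|_2^2$, we find
\[
(\be\tp\bu)^2\le2\nu^{\kappa+5}\,\|\bC\bu\|_2^2
+8\nu^6\ell^{-1}\,\|\bu\|_{2/3}^2\,.
\]
By \eqref{eqn:holder}, the quantity \eqref{eqn:form} is therefore at most
$8\nu^{7-\kappa}\|\bh\|_{\bx}^2$ for every $\bx\in\Omega$. Now
\eqref{eqn:tau} gives the claim.
\end{pf}

\noindent\underline{Proof of Theorem~\ref{thm:lower}:}
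Take $\kappa\ge11/\varepsilon$. The quotient of the two bounds in
Lemma~\ref{lem:gap} is
\[
\nu^{\kappa-8}/128>\nu^{\kappa-9}\ge n^{(\kappa-9)/(\kappa+2)}
\ge n^{1-\varepsilon}\,.
\]
A polynomial-time algorithm with ratio $n^{1-\varepsilon}$ would thus decide
$3$-colorability in time $K^{\cO(\log K)}$, contrary to \eqref{eqn:H}. q.e.d.

\medskip
The same instances show that it is also hard to decide whether the
trust-region has to be shrunk.

\begin{cor}\label{cor:radius}
Assume \eqref{eqn:H} and fix $\varepsilon\in(0,1)$. Consider instances with a
given $\tau_F$, one equality constraint, one negative eigenvalue, and
$\mathbf 0\in\Omega$. No polynomial-time algorithm distinguishes the
following cases:
\begin{enumerate}
\item $q+\frac{\tau_F}2\Gamma$ is convex over $\Omega$ for every radius
$\Delta$.
\item It is not convex over $\Omega$ for $\Delta=n^{-(1-\varepsilon)/2}$.
\end{enumerate}
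\end{cor}
\begin{pf}
Move the barycenter of the simplex to the origin, and put
$\tau_F:=16\nu^{7-\kappa}$. If the graph is not $3$-colorable, the first case
holds. Otherwise the threshold of the whole simplex exceeds
$n^{1-\varepsilon}\tau_F$. For $\bx$ in the simplex and $\Delta\le1$, the
point $\Delta\bx$ lies in the domain of radius $\Delta$. Its slacks in the box
are at least $\Delta$ times those of $\bx$, so
$\|\bh\|_{\Delta\bx}\le\|\bh\|_{\bx}/\Delta$. By \eqref{eqn:tau}, the
threshold for this radius exceeds $\Delta^2n^{1-\varepsilon}\tau_F$. This
gives the second case.
\end{pf}

\subsection{Algorithm and complexity in summary}

It remains to prove Theorem~\ref{thm:upper}. Let $s_1(\bx),\dots,s_m(\bx)$ be
the $m=2n$ slacks of the box, and let $a_i(\bh)$ be the linear part of $s_i$.
Then $\|\bh\|_{\bx}^2=\sum_i a_i(\bh)^2/s_i(\bx)^2$. All directions $\bh$
below satisfy $\bA\bh=\mathbf 0$. If $\bQ$ is positive semidefinite on this
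subspace, which can be tested exactly, we return $0$.

\paragraph{The ratio $5n^2$.} By linear programming we compute the maximum
$\bar s_i>0$ of each $s_i$ over $\overline\Omega$. Define
\[
|\bh|^2:=\sum_i a_i(\bh)^2/\bar s_i^2\,,\qquad
\Lambda:=\max\{-\bh\tp\bQ\bh \;:\; |\bh|\le1\}\,.
\]
We have $|\bh|\le\|\bh\|_{\bx}$ throughout $\Omega$. At the mean $\bar\bx$ of
the $m$ maximizers we have $s_i(\bar\bx)\ge\bar s_i/m$, and hence
$\|\bh\|_{\bar\bx}\le m|\bh|$. As $\bar\bx$ is a limit of points of $\Omega$,
\eqref{eqn:tau} gives
\begin{equation}
\Lambda/m^2\le\tau^\star/2\le\Lambda\,.\label{eqn:Lambda}
\end{equation}
Bisection with semidefiniteness tests finds a number
$\hat\tau\in[2\Lambda,\frac52\Lambda]$ in polynomial time. It satisfies
$\tau^\star\le\hat\tau\le5n^2\tau^\star$.

\paragraph{The ratio $4n$.} We replace each ellipsoid $\|\bh\|_{\bx}\le1$ by
a box. The union of these boxes is convex, since it is the projection of a
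polytope:
\[
\cK:=\big\{\bh \;:\; \exists\,\bx\in\overline\Omega\text{ with }
|a_i(\bh)|\le s_i(\bx)\text{ for all }i\big\}\,.
\]
Let $\mu$ be the maximum of $-\bh\tp\bQ\bh$ over $\cK$. We claim that
\begin{equation}
\tau^\star\le2\mu\le m\,\tau^\star\,.\label{eqn:mu}
\end{equation}
The first inequality holds because $\cK$ contains every direction in
\eqref{eqn:tau}. For the second, let $\bx$ witness $\bh\in\cK$. Take
$\bx_0\in\Omega$ and $0<\theta<1$, and put
$\bx':=\theta\bx+(1-\theta)\bx_0\in\Omega$. Then
$\|\theta\bh\|_{\bx'}^2\le m$. Letting $\theta\to1$ proves the claim.

We approximate $\mu$ by a grid in the few non-convex directions, following
Vavasis \cite{Vav}. Diagonalizing with respect to the Euclidean norm
$|\cdot|$, we write
\[
-\bh\tp\bQ\bh=\|\bU\bh\|_2^2-\bh\tp\bM\bh\,,
\]
where $\bM\succeq0$, the matrix $\bU$ has $r$ rows, and
$\|\bU\bh\|_2^2\le\Lambda|\bh|^2\le\Lambda m$ on $\cK$. For $\bv\in\R^r$ put
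\[
\mu_{\bv}:=\max_{\bh\in\cK}\big\{\,2\bv\tp\bU\bh-\|\bv\|_2^2-\bh\tp\bM\bh\,
\big\}\,.
\]
This is a convex quadratic program in $(\bx,\bh)$, solvable in polynomial
time \cite{KTK}. Its objective equals $-\bh\tp\bQ\bh-\|\bU\bh-\bv\|_2^2$.

Let $\bv$ run through a grid of $n^{\cO(r)}$ points that covers the ball of
radius $\sqrt{\Lambda m}$ up to the distance $\sqrt\Lambda/(2m)$. Then
\[
\mu-\Lambda/(4m^2)\le\max_{\bv}\mu_{\bv}\le\mu\,.
\]
We round $\bU$, $\bM$ and the grid to rationals of polynomial length, keeping
$\bM\succeq0$, so that each objective changes by at most $\Lambda/(16m^2)$ on
$\cK$. From the largest computed value we subtract a rational between
$\Lambda/(16m^2)$ and $\Lambda/(8m^2)$. The result $\hat\mu$ lies in
$[\mu-\Lambda/(2m^2),\mu]$.

By \eqref{eqn:Lambda} and \eqref{eqn:mu} we have $\mu\ge\Lambda/m^2$, so
$\hat\mu\in[\mu/2,\mu]$. Hence $\hat\tau:=4\hat\mu$ satisfies
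$\tau^\star\le\hat\tau\le2m\tau^\star=4n\tau^\star$. This completes the proof
of Theorem~\ref{thm:upper}.

\paragraph{The complete result.} Without equality constraints, $\tau^\star$
can be computed to any prescribed accuracy. With them, fix any bound $r\ge1$
on the number of negative eigenvalues. Then the ratio $4n$ is achievable in
polynomial time, and under \eqref{eqn:H} the ratio $n^{1-\varepsilon}$ is
not.

\section{Outlook}

The convexity condition of \cite{Neu} is easy to check because the domain is
a product of intervals. Under \eqref{eqn:H}, a single equality constraint
makes every efficient check lose an almost linear factor in the barrier
weight. This is a worst-case statement about very large instances. It does
not rule out useful tests for particular problem structures.

Two questions remain. First, our reduction takes time $K^{\cO(\log K)}$,
because each level of the tree uses two new seeds. We have not proved
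NP-hardness of the factor $n^{1-\varepsilon}$. That would follow from a system
with the properties of Theorem~\ref{thm:system} and only polynomially many
blocks.

Second, for an unbounded number of negative eigenvalues our bounds
$n^{1-\varepsilon}$ and $5n^2$ do not meet. By \eqref{eqn:mu}, any hardness
beyond the linear factor must come from maximizing an indefinite quadratic
form over the polytope $\cK$.

\end{document}
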